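# Data-Independent Local Minimizers of Sparse Spectral Clustering: Tight Thresholds and the Limits of Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse spectral clustering (SSC) minimizes $\langle L,UU^\top\rangle+\lambda\|UU^\top\|_1$ over $n\times k$ matrices with orthonormal columns. The manifold proximal linear method (ManPL) is guaranteed to approach stationary points of this problem. We determine how large $\lambda$ must be before a stationary point, and even a strict local minimizer, can be written down without looking at the data. Let $k=4q$, where $q$ is a large power of $3$ with odd exponent, and let $n\ge2k^2$. We construct one projection that is a strict local minimizer for every loopless weighted graph on $n$ vertices once $\lambda\ge C/k$. After random sign changes, it is a strict local minimizer for any given such graph with probability at least $3/4$ once $\lambda\ge Ck^{-3/2}$. Both orders are optimal, even if only stationarity is required. Above the second threshold, the highest local minimum has value $\Theta(\lambda k^{5/2})$ on every such graph, while the global minimum is at most $(1+\lambda)k$. The proof constructs a tight frame from four parabolas over a finite field and shows that its orthogonal pairs make it rigid in the $\ell_1$ norm.

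## 1 Introduction

Spectral clustering [NJW02] embeds $n$ points by the bottom $k$ eigenvectors $U$ of a normalized Laplacian. Its optimization problem is nonconvex, but every local minimizer is global. For well separated clusters, $UU^\top$ is close to block diagonal, and SSC [LYL16] encourages this pattern with an entrywise $\ell_1$ penalty. The paper [MPL19] and its later version [Wan+20] introduce ManPL to solve this model without relaxation or smoothing. They show that its limit points are stationary, and that it finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations.

One would like to improve this guarantee to a statement about the quality of the embedding. A natural route is to show that stationary points reflect the graph, or at least that strict local minimizers do. We ask when this route is closed in the strongest sense: *for which $\lambda$ can a local minimizer be chosen before the graph is known?*

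For $\lambda>1$ the question is trivial, since a projection onto $k$ coordinates is a strict local minimizer for every graph. For $\lambda<1$, a single heavy edge can destabilize it. For small $\lambda$, a data-independent minimizer needs enough zero entries to resist every perturbation that a graph could favor.

**Our Contribution.** For $k$ along a geometric sequence and $n\ge 2k^2$, we answer the question up to constant factors.

- The threshold is $\Theta(k^{-1})$ for a deterministic choice and $\Theta(k^{-3/2})$ for a randomized choice. It is the same for stationary points and for strict local minimizers.
- Above the randomized threshold, *every* loopless graph has $2^{\Omega(k^2)}$ strict local minimizers of value $\Omega(\lambda k^{5/2})$. No local minimizer is higher by more than a constant factor.
- In the noiseless case of $k$ equal cliques, a strict local minimizer orthogonal to the true embedding exists for every $\lambda>0$.

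**Organization.** Section 2 reviews the model and earlier work. Section 3 states the main results. Section 4 presents the construction and the steps of its analysis. Section 5 applies the results to ManPL and to multiple kernels, and Section 6 concludes. Appendix A lists the cited tools, and Appendix B contains the proofs.

## 2 Existing Results

A graph is a symmetric nonnegative weight matrix $S$ with positive row sums $\deg_i$. Its normalized similarity matrix is $M_{ij}=S_{ij}/\sqrt{\deg_i\deg_j}$, and $L=I-M$. Let $\mathcal P$ be the set of rank-$k$ orthogonal projections on $\mathbb R^n$. SSC is the problem
$$\min_{P\in\mathcal P}\ F_M(P)=\langle I-M,P\rangle+\lambda\|P\|_1,\qquad \lambda>0. \tag{2.1}$$
Related work falls into two groups.

1. **Algorithms for SSC.** The papers [LYL16; PZ18] relax $\mathcal P$ to its convex hull, and [Lu+18] smooths the penalty. ManPL [MPL19; Wan+20] treats (2.1) directly. The guarantees for the nonconvex methods concern stationarity only.

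2. **Neighboring landscapes.** Quadratic optimization over $\mathcal P$ is NP-hard [LLY24], and nonnegative low-rank recovery can have spurious local minima [Zha25]. These results exhibit bad instances, whereas our minimizers persist across instances. In frame theory, $\|P\|_1-k$ is called total coherence, and [CC19] studies its maximizers.

We know of no published bound on either of our thresholds.

We borrow several ideas. Unions of parabolas with bounded representation function go back to Ruzsa [Ruz90], and the resulting fourth-moment estimate is due to Rudin [Rud60]. Bounding an algebraic kernel through fibre products follows the approach of Tao [Tao15]. Reweighting vectors while preserving $\sum_i u_iu_i^\top$ is the dimension count used in John's theorem [Joh48]. Our randomized lower bound uses Yao's principle [Yao77].

## 3 Data-Independent Local Minimizers

Write $P=UU^\top$ with $U^\top U=I_k$. Let $u_i$ and $d_i$ denote the rows of $U$ and of a matrix $D\in\mathbb R^{n\times k}$. The tangent vectors of $\mathcal P$ at $P$ are
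$$X(D)=UD^\top+DU^\top,\qquad U^\top D\ \text{skew-symmetric}.$$
For a tangent vector $X$, the directional derivative is
$$F_M'(P;X)=-\langle M,X\rangle+\lambda\langle\operatorname{sgn}P,X\rangle+\lambda\|X\|_{1,0},\qquad \|X\|_{1,0}=\sum_{P_{ij}=0}|X_{ij}|. \tag{3.1}$$

**Definition 3.1.** $P$ is *stationary* if (3.1) is nonnegative for all tangent $X$. It is *sharp* if (3.1) is positive for all nonzero tangent $X$.

Stationarity means exactly that the ManPL direction is zero. The function $F_M$ is convex and Lipschitz on symmetric matrices. For $Q\in\mathcal P$, the difference $Q-P$ is tangent up to $O(\|Q-P\|_F^2)$. Hence a sharp point is a strict local minimizer: for some $\gamma>0$ and all $Q\in\mathcal P$ near $P$,
$$F_M(Q)\ge F_M(P)+\gamma\|Q-P\|_F. \tag{3.2}$$

**Definition 3.2.** $M$ is *admissible* if it is symmetric and entrywise nonnegative, $\|M\|_{\rm op}\le1$, and $M_{ii}\le1/k$ for all $i$.

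This includes every loopless graph, and every Gaussian kernel whose degrees are at least $k$. Throughout, $c$ and $C$ denote positive absolute constants.

**Assumption 3.1.** $k=4q$, where $q$ is a sufficiently large power of $3$ with odd exponent, and $n\ge k^2/16$.

For $\varepsilon\in\{\pm1\}^n$, put $P^\varepsilon=\operatorname{diag}(\varepsilon)P\operatorname{diag}(\varepsilon)$.

**Theorem 3.1 (Existence).** *Under Assumption 3.1 there is an explicit $P\in\mathcal P$, depending only on $n$ and $k$, with $\|P\|_1\ge k^{5/2}/64$ and the following properties. Let $M$ be admissible and let $\delta\in(0,1)$.*

*(a) If $\lambda\ge C/k$, then every $P^\varepsilon$ is sharp for $F_M$.*

*(b) If $\lambda\ge C\delta^{-1}k^{-3/2}$ and $\varepsilon$ is uniformly random, then $P^\varepsilon$ is sharp for $F_M$ with probability at least $1-\delta$.*

*(c) If the entries of $M$ are at most $\mu$, where $\mu\ge e^{-\sqrt k}$, then the conclusion of (b) holds for $\lambda\ge C\delta^{-1}\mu k^{-1/2}$.*

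The orders in (a) and (b) cannot be improved.

**Theorem 3.2 (Optimality).** *Let $k\ge3$ and $n\ge2k^2$.*

*(a) If some $P\in\mathcal P$ is stationary for every loopless graph, then $\lambda\ge1/(\sqrt2\,k)$.*

*(b) If $\lambda<k^{-3/2}$, then for every probability distribution on $\mathcal P$ there is a loopless graph for which a sample is stationary with probability at most $k^2/n$.*

Our minimizers also have the largest possible order of value.

**Theorem 3.3 (Height of local minima).** *For all $n\ge k$, all $\lambda>0$ and every admissible $M$, each local minimizer $Q$ of (2.1) satisfies $F_M(Q)\le15k+6\lambda k^{5/2}$.*

**Corollary 3.1.** *Under Assumption 3.1, let $\lambda\ge Ck^{-3/2}$. Every admissible $M$ has at least $2^{k^2/16-2}$ sharp local minimizers of value at least $\lambda k^{5/2}/64$. The highest local minimum is $\Theta(\lambda k^{5/2})$, and the global minimum is at most $(1+\lambda)k$.*

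The construction also applies at values of $\lambda$ where SSC recovers the clusters.

**Proposition 3.1 (The ideal case).** *Under Assumption 3.1, suppose that the graph consists of $k$ disjoint loopless cliques of equal size $n/k\ge k/4$, with unit weights. Let $P_*$ project onto the span of their indicator vectors. After a relabeling of its rows, the projection $P$ of Theorem 3.1 satisfies $PP_*=0$ and is sharp for every $\lambda>0$. For $\lambda<k/n$, the unique global minimizer is $P_*$.*

For comparison, consider any admissible kernel whose entries are $O(k/n)$, as in this example, with $n\le e^{\sqrt k}$. Theorem 3.1(c) applies from $\lambda$ of order $\sqrt k/n$, well below $k/n$.

## 4 A Rigid Tight Frame

### 4.1 Construction

Let $\Gamma=\mathbb F_q^2$ and $N=q^2$. Put $\psi(x)=\exp(2\pi i\operatorname{Tr}(x)/3)$ and $\chi_z(g)=\psi(z_1g_1+z_2g_2)$. Choose $\kappa\in\mathbb F_q$ such that $\kappa$ and $\kappa-1$ are nonzero squares. Define
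$$A_\pm=\{(x,\pm(x^2+\kappa)):x\in\mathbb F_q\},\qquad B_\pm=\{(\pm(x^2+\kappa),x):x\in\mathbb F_q\}.$$
Let $T$ be the union of these four parabolas, and let $\mathcal E=\operatorname{span}_{\mathbb C}\{\chi_z:z\in T\}$. Since $T=-T$, the orthogonal projection onto $\mathcal E$ is real. Its entries are
$$P_{gh}=\frac{p(g-h)}N,\qquad p=\sum_{z\in T}\chi_z.$$
Identify $\Gamma$ with $N$ of the $n$ vertices, and pad $P$ with zeros. Write $P=UU^\top$, and let $G=(P_{gh}^2)_{g,h\in\Gamma}$. For functions on $\Gamma$, $\mathbb E$ denotes the uniform average and $\|f\|^2=\mathbb E|f|^2$.

Finally, set $\varphi(\tau)=\kappa-\tau^4+\kappa\tau^2-\tau^{-2}$ and
$$Z=\{a(\sigma\tau^2,1):\ a,\tau\in\mathbb F_q^*,\ \sigma=\pm1,\ \operatorname{Tr}(a\varphi(\tau))=0\}.$$
Note that $Z=-Z$.

**Lemma 4.1.** *The projection $P$ has rank $k$, and:*

*(i) $P_{gg}=4/q$ and $|P_{gh}|\le4q^{-3/2}$ for distinct $g,h\in\Gamma$. Moreover, $\|P\|_1\ge k^{5/2}/64$.*

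*(ii) $\mathbb E|f|^4\le65\|f\|^4$ for all $f\in\mathcal E$.*

*(iii) $G\succeq I/N$, and the graph of nonzero entries of $P$ on $\Gamma$ is connected.*

*(iv) $P_{gh}=0$ whenever $g-h\in Z$.*

### 4.2 Rigidity Analysis

The analysis has three parts. First, $Z$ samples products of functions in $\mathcal E$ almost uniformly. Second, this gives an $\ell_2$ rigidity estimate, which we strengthen to $\ell_1$. Third, the $\ell_1$ estimate yields a criterion for sharpness.

**Lemma 4.2 (Sampling).** *Let $w=1_Z-\frac13$ and $\theta=Cq^{-1/8}$. For $f,f'\in\mathcal E$:*

*(i) if $\xi\ne0$, then $|\mathbb E\,wf\,\overline{\chi_\xi f'}|\le\theta\|f\|\|f'\|$;*

*(ii) if $f(0)=0$, then $\mathbb E\,w|f|^2\ge-\theta\|f\|^2$.*

Rescaling the rows of $U$, or rotating all of them together, preserves orthogonality. The corresponding directions form the space
$$\mathcal K=\{\operatorname{diag}(a)U+U\Omega:\ a\in\mathbb R^n,\ \Omega^\top=-\Omega\}.$$
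For $K\in\mathcal K$, the matrix $X(K)$ vanishes wherever $P$ does. The next two lemmas show that all other directions are costly. In both, $D$ is arbitrary with rows indexed by $\Gamma$, and $\|D\|_{2,1}=\sum_h\|d_h\|$.

**Lemma 4.3 ($\ell_2$ rigidity).** *If $D\perp\mathcal K$, then $\sum_{g-h\in Z}X(D)_{gh}^2\ge\frac12\|D\|_F^2$.*

**Lemma 4.4 ($\ell_1$ rigidity).** *For every $D$,*
$$\sum_{g-h\in Z}|X(D)_{gh}|\ge cq\min_{K\in\mathcal K}\|D-K\|_{2,1}.$$

For $b\in\mathbb R^\Gamma$, define $Y(b)=\sum_g(G^{-1}b)_g\,u_gu_g^\top$. By Lemma 4.1(iii),
$$u_g^\top Y(b)u_g=b_g,\qquad \|Y(b)\|_F^2=b^\top G^{-1}b\le q^2\|b\|_2^2. \tag{4.1}$$

**Lemma 4.5 (Sharpness criterion).** *Let $M$ be any symmetric matrix, and let $b_g=(MP)_{gg}$ for $g\in\Gamma$. Then $P$ is sharp for $F_M$ if*
$$\lambda>\frac Cq\Big(\max_{j\le n}\|(MU)_j\|+\max_{g\in\Gamma}\|Y(b)u_g\|\Big).$$

For admissible $M$, the expression in parentheses is $O(1)$. Random signs reduce its expectation to $O(q^{-1/2})$. These two estimates produce the two thresholds.

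## 5 Application to ManPL and Multiple Kernels

A sharp point traps ManPL from an open set of initial points.

**Proposition 5.1.** *Let $P$ be sharp for $F_M$, and fix the proximal parameter and the retraction of ManPL. There is an open set of initial points, containing every $U$ with $UU^\top=P$, from which all iterates have value at least $F_M(P)$.*

Learning the kernel does not remove these minimizers. Up to a constant, the multiple-kernel objective of [MPL19] is $\sum_{l=1}^d\omega_lF_{M_l}(P)$ plus an entropy term in the probability vector $\omega$. Suppose $P$ is sharp for each $M_l$. Then (3.2) holds uniformly in $\omega$, so $P$ together with its optimal weights is a local minimizer of the joint problem. For admissible kernels, Theorem 3.1(a) therefore applies unchanged. Parts (b) and (c) apply with $\delta/d$ in place of $\delta$.

## 6 Conclusion

For the ranks in Assumption 3.1 and $n\ge2k^2$, order $k^{-3/2}$ is exactly where a randomized procedure can certify stationarity for SSC without seeing the graph. Beyond it, strict local optimality gives no such information either. A guarantee of clustering quality for ManPL in that range must use more than local optimality, for example its initialization.

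Our existence results are asymptotic and cover a geometric sequence of ranks. We do not claim that Theorem 3.1(c) is tight, or that the spectral initialization leads to the minimizers constructed here.

## A Preliminaries

**Lemma A.1** [LN97]. *Let $q$ be a power of $3$ with odd exponent, and let $\eta$ be the quadratic character of $\mathbb F_q$. Then $\eta(-1)=-1$. There is $\mathfrak g\in\{\pm i\sqrt q\}$ such that, for $a\ne0$,*
$$\sum_x\psi(ax^2+bx)=\eta(a)\,\mathfrak g\,\psi(-b^2/a).$$
*Exactly $(q-3)/4$ elements $\kappa$ satisfy $\eta(\kappa)=\eta(\kappa-1)=1$.*

**Lemma A.2** [LW54]. *An absolutely irreducible affine variety of dimension $r$ over $\mathbb F_q$ has $q^r+O(q^{r-1/2})$ points. The constant depends only on the number of variables and on the number and degrees of the equations.*

**Lemma A.3.** *Let $\varepsilon$ be a vector of independent uniform signs.*

*(i)* [ODo14, Theorem 9.21] *A polynomial $Q(\varepsilon)$ of degree at most $r$ satisfies $\|Q\|_{L^s}\le(s-1)^{r/2}\|Q\|_{L^2}$ for $s\ge2$.*

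*(ii)* [RV13, Theorem 2.1] *For any matrix $B$, $\Pr(\|B\varepsilon\|>\|B\|_F+t\|B\|_{\rm op})\le2e^{-ct^2}$.*

We also use the following consequence of Hölder's inequality:
$$\mathbb E|y|\ge(\mathbb Ey^2)^{3/2}/(\mathbb Ey^4)^{1/2}. \tag{A.1}$$

## B Proofs

### B.1 Basic Properties of the Frame

*Proof of Lemma 4.1.* Both $-\kappa$ and $1-\kappa$ are nonsquares. The first fact gives $A_+\cap A_-=B_+\cap B_-=\emptyset$. A point $(x,y)\in A_+\cap B_+$ satisfies $(x-y)(x+y+1)=0$. Thus $x^2-x+\kappa=0$ or $x^2+x+\kappa+1=0$. The discriminants are $1-\kappa$ and $-\kappa$, so there is no such point. Coordinate reflections handle the other pairs. Hence $|T|=4q=k$.

(i) We have $p(0)=4q$, and Lemma A.1 gives $|p(g)|\le4\sqrt q$ for $g\ne0$. The squares of the off-diagonal entries of $P$ sum to $4q-16$. Therefore $\|P\|_1\ge(q-4)q^{3/2}\ge k^{5/2}/64$.

(ii), (iii) Let $r(\zeta)$ count the pairs $(z,z')\in T^2$ with $z-z'=\zeta$. For $\zeta\ne0$,
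$$1\le r(\zeta)\le64.$$
Indeed, $A_+-A_+$ contains every $\zeta$ with $\zeta_1\ne0$, and $B_+-B_+$ contains every $\zeta$ with $\zeta_2\ne0$. The upper bound is Bézout's theorem applied to sixteen pairs of distinct irreducible conics.

For $f=\sum_z c_z\chi_z$, Parseval's identity and Cauchy–Schwarz give
$$\mathbb E|f|^4=\sum_\zeta\Big|\sum_{z-z'=\zeta}c_z\bar c_{z'}\Big|^2\le65\|f\|^4.$$
The matrix $G$ is a convolution with eigenvalues $r(\zeta)/N\ge1/N$. It is nonnegative with constant row sums, and its top eigenvalue $k/N$ is simple. Its graph is therefore connected.

(iv) Let $g=a(\sigma\tau^2,1)$, and put $\phi_1=a(\kappa-\tau^4)$ and $\phi_2=a(\kappa\tau^2-\tau^{-2})$. By Lemma A.1, the sums of $\chi_z(g)$ over $A_+$ and $B_+$ are $\eta(a)\mathfrak g\psi(\phi_1)$ and $\sigma\eta(a)\mathfrak g\psi(\sigma\phi_2)$. The sums over $A_-$ and $B_-$ are their conjugates. Since $\bar{\mathfrak g}=-\mathfrak g$,
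$$p(g)=\eta(a)\mathfrak g\,[\psi(\phi_1)-\psi(-\phi_1)+\psi(\phi_2)-\psi(-\phi_2)].$$
On $Z$ we have $\psi(\phi_2)=\psi(-\phi_1)$, so $p(g)=0$. □

### B.2 The Sampling Lemma

For $\zeta\in\Gamma$, let $\rho(\zeta)$ be the number of $\tau\in\mathbb F_q^*$ with $\zeta_1\tau^2+\zeta_2=\varphi(\tau)$. Equivalently, $\rho(\zeta)$ counts the roots in $\mathbb F_q$ of
$$\Psi(\tau;\alpha,\beta)=\tau^6+\alpha\tau^4+\beta\tau^2+1,\qquad(\alpha,\beta)=(\zeta_1-\kappa,\zeta_2-\kappa).$$

**Lemma B.1.** *Let $z(x)$ and $z'(y)$ be the defining parametrizations of two of the four parabolas, possibly the same one. For $\xi\in\Gamma$, define the $q\times q$ matrix*
$$\Lambda(x,y)=\rho(z(x)+z'(y)-\xi)-1.$$
*If the parabolas are $A_+$ and $B_+$ and $\xi=0$, then $\|\Lambda+\mathbf 1\mathbf 1^\top\|_{\rm op}\le2$. In every other case, $\|\Lambda\|_{\rm op}=O(q^{7/8})$.*

*Proof.* Write $(\alpha,\beta)=\Phi(x,y)$ for the resulting substitution.

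In the exceptional case, up to transposition, $\Phi=(x+y^2,x^2+y)$. In characteristic $3$,
$$\Psi=(\tau^3-x\tau)^2+(y\tau^2-1)^2.$$
As $-1$ is a nonsquare, a root requires $\tau^2=x$ and $xy=1$. So $\Lambda+\mathbf 1\mathbf 1^\top$ has at most one nonzero entry in each row and column, and that entry is at most $2$.

For the other cases, work over the algebraic closure $\mathbb F$ of $\mathbb F_q$.

*Step 1: the generic Galois group.* The cubic $t^3+\alpha t^2+\beta t+1$ has discriminant
$$\Delta=\alpha^2\beta^2-\alpha^3-\beta^3.$$
This is irreducible, being a sum of coprime forms of consecutive degrees. The only singular point of the curve $\Delta=0$ is the origin. The discriminant of $\Psi$ is a nonzero constant times $\Delta^2$.

Over $\mathbb F(\alpha,\beta)$, the roots of $\Psi$ are $\pm\tau_1,\pm\tau_2,\pm\tau_3$, where $\tau_1\tau_2\tau_3$ is a constant square root of $-1$. The splitting field is $\mathbb F(\tau_1,\tau_2)$, and $\tau_1,\tau_2$ are algebraically independent. The Galois group thus consists of all signed permutations preserving $\tau_1\tau_2\tau_3$. It is isomorphic to $S_4$ and is transitive on the six roots.

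Every proper normal subgroup of $S_4$ lies in $A_4$, whose fixed field is generated by $\sqrt\Delta$. Consequently:

(∗) If $\Psi$ has this Galois group over a field $\mathbb K$, it has the same group over every Galois extension of $\mathbb K$ not containing $\sqrt\Delta$.

*Step 2: the substitution preserves the group.* We find a polynomial $J(\alpha,\beta)$, not divisible by $\Delta$, such that $\Phi$ is finite and étale over $\{J\ne0\}$. Below, $\alpha'=\alpha-\alpha_0$ and $\beta'=\beta-\beta_0$ for constants $\alpha_0,\beta_0$, and $\sigma_1,\sigma_2$ are signs.

Suppose the parabolas have the same axis. Up to interchanging $\alpha$ and $\beta$, we have $\alpha'=x+y$ and $\beta'=\sigma_1x^2+\sigma_2y^2$. If $\sigma_1=\sigma_2$, take $J=2\sigma_1\beta'-\alpha'^2$, which equals $(x-y)^2$. Otherwise take $J=\alpha'$.

Suppose the axes differ. Up to transposition, $\alpha'=x+\sigma_2y^2$ and $\beta'=\sigma_1x^2+y$. Put $\tilde x=\sigma_2x$, $\tilde\alpha=\sigma_2\alpha'$ and $\tilde\beta=\sigma_1\beta'$. Eliminating $y$ gives
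$$\tilde x^4+\tilde\beta\tilde x^2+\tilde x+\tilde\beta^2-\tilde\alpha=0.$$
In characteristic $3$, the quartic $x^4+bx^2+x+r$ has discriminant $r(b^2-r)^2-b^3$. We may therefore take $J=\Delta(\tilde\alpha,\tilde\beta)$. If $\Delta$ divides $J$, comparing singular points gives $\alpha_0=\beta_0=0$. Comparing coefficients then gives $\sigma_1=\sigma_2=1$. This is the exceptional case, which we have excluded.

It follows that the Galois closure of $\mathbb F(x,y)/\mathbb F(\alpha,\beta)$ is unramified along $\Delta=0$. It cannot contain $\sqrt\Delta$. By (∗), $\Psi(\tau;\Phi(x,y))$ has group $S_4$ over $\mathbb F(x,y)$.

Choose a component $\pi(x,y)=0$ of $\Phi^{-1}(\Delta=0)$ that dominates the curve $\Delta=0$. By étaleness, $\pi$ divides $\Delta\circ\Phi$ exactly once. It involves both variables, because $\Phi$ maps horizontal and vertical lines to parabolas, while $\Delta=0$ is an irreducible quartic.

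*Step 3: the fourth moment.* Over $\mathbb F(x,x',y,y')$, consider the four sextics obtained by evaluating $\Phi$ at $(x,y)$, $(x,y')$, $(x',y)$ and $(x',y')$. The last three have discriminants not divisible by $\pi(x,y)$. The compositum of their splitting fields is therefore unramified at $\pi$, and does not contain $\sqrt{\Delta\circ\Phi(x,y)}$. By (∗), the first sextic is irreducible over this compositum. The same holds for each of the four by symmetry.

For a subset $I$ of the sextics, let $V_I$ be the variety obtained from affine $4$-space by adjoining one root of each member of $I$. Its coordinate ring is free over $\mathbb F[x,x',y,y']$, and its generic fibre is a field. Hence $V_I$ is absolutely irreducible of dimension $4$. Lemma A.2 gives
$$\operatorname{tr}\big((\Lambda\Lambda^\top)^2\big)=\sum_I(-1)^{|I|}\,\#V_I(\mathbb F_q)=O(q^{7/2}).$$
Taking fourth roots proves the claim. □

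*Proof of Lemma 4.2.* Each $g$ with $g_1g_2\ne0$ has the form $a(\sigma\tau^2,1)$, uniquely up to the sign of $\tau$. For $\sigma,\sigma'\in\{\pm1\}$, let $w_{\sigma,\sigma'}$ equal $\psi(-\sigma'a\varphi(\tau))$ at the points $a(\sigma\tau^2,1)$, and zero elsewhere. Then
$$w=-\tfrac13\,1_{\{g_1g_2=0\}}+\tfrac13\sum_{\sigma,\sigma'}w_{\sigma,\sigma'}.$$
Summing over $a$ and $\tau$ gives
$$\mathbb E\,w_{\sigma,\sigma'}\chi_\zeta=\frac{\rho(\sigma\sigma'\zeta_1,\sigma'\zeta_2)-1}{2q}+\frac1{2q^2}.$$

Write $f=\sum c_z\chi_z$ and $f'=\sum c'_z\chi_z$. The coordinate axes have density at most $2/q$, so Lemma 4.1(ii) bounds their contribution by $O(q^{-1/2})\|f\|\|f'\|$. Thus
$$\mathbb E\,wf\,\overline{\chi_\xi f'}=\frac1{6q}\sum_R\sum_{z,z'\in T}c_z\bar c'_{z'}\big[\rho(R(z-z'-\xi))-1\big]+O(q^{-1/2})\|f\|\|f'\|,$$
where $R$ ranges over the four diagonal sign matrices.

These matrices permute the parabolas, so Lemma B.1 applies to each block of the sum. For $\xi\ne0$ no block is exceptional, which proves (i).

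For $\xi=0$, each ordered pair of parabolas with different axes is exceptional for exactly one $R$. Let $s_A$ and $s_B$ be the sums of the $c_z$ over $A_+\cup A_-$ and $B_+\cup B_-$. Then
$$\mathbb E\,w|f|^2=-\frac1{3q}\operatorname{Re}(s_A\bar s_B)+O(q^{-1/8})\|f\|^2.$$
If $f(0)=0$, then $s_B=-s_A$ and the main term is nonnegative. This proves (ii). □

### B.3 Rigidity

*Proof of Lemma 4.3.* The condition $D\perp\mathcal K$ says that $d_h\perp u_h$ for all $h$ and that $U^\top D$ is symmetric. The latter gives
$$\|X(D)\|_F^2=2\|D\|_F^2+2\operatorname{tr}\big((U^\top D)^2\big)\ge2\|D\|_F^2.$$

The columns of $UD^\top$ belong to $\mathcal E$, and $\mathcal E$ is translation invariant. A Fourier expansion in $h$ therefore gives
$$(UD^\top)_{h+g,h}=\sum_\xi f_\xi(g)\chi_\xi(h),\qquad f_\xi\in\mathcal E,\qquad N^2\sum_\xi\|f_\xi\|^2=\|D\|_F^2.$$
Since $UD^\top$ has zero diagonal, $f_\xi(0)=0$. With $\check f(g)=f(-g)$, we obtain
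$$X(D)_{h+g,h}=\sum_\xi H_\xi(g)\chi_\xi(h),\qquad H_\xi=f_\xi+\chi_\xi\check f_\xi.$$

We claim that $\mathbb E\,w|H_\xi|^2\ge-4\theta\|f_\xi\|^2$. For $\xi=0$, apply Lemma 4.2(ii) to $H_0$. For $\xi\ne0$, expand the square, and use part (ii) for the two square terms and part (i) for the cross term. Parseval's identity now gives
$$\sum_{g-h\in Z}X(D)_{gh}^2\ge\tfrac13\|X(D)\|_F^2-4\theta\|D\|_F^2\ge\tfrac12\|D\|_F^2$$
for large $q$. □

*Proof of Lemma 4.4.* Adding an element of $\mathcal K$ to $D$ changes neither side. We may assume that $D$ minimizes $\|\cdot\|_{2,1}$ in its coset. Then $d_h\perp u_h$ for every $h$. The case $D=0$ is trivial, so normalize $\mathbb E_h\|d_h\|=1$. Put
$$y_h(g)=q\langle u_g,d_h\rangle,\qquad x(g,h)=y_h(g)+y_g(h),\qquad \ell=\mathbb E_{g,h}1_Z(g-h)|x(g,h)|.$$
Then $y_h\in\mathcal E$, $\|y_h\|=\|d_h\|$ and $y_h(h)=0$. It suffices to prove $\ell\ge c$.

Fix $t>1$. Let $H=\{h:\|d_h\|>t\}$ and $m=\mathbb E_h1_H(h)\|d_h\|$. Then $m\le1$, and $H$ has density at most $m/t$.

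*The long rows.* Lemma 4.2(ii) gives $\mathbb E_g1_Z(g-h)y_h(g)^2\ge\|d_h\|^2/4$. By Lemma 4.1(ii), (A.1) and Hölder's inequality,
$$\mathbb E_g1_Z(g-h)|y_h(g)|\ge\frac{\|d_h\|}{65},\qquad \mathbb E_g1_H(g)|y_h(g)|\le3(m/t)^{3/4}\|d_h\|.$$
Restrict the average defining $\ell$ to $h\in H$ and $g\notin H$, and use $|x(g,h)|\ge|y_h(g)|-|y_g(h)|$. This gives
$$\ell\ge m/65-6(m/t)^{3/4}.$$
Either $m\le130\ell$, or $m/130\le6(m/t)^{3/4}$. In both cases,
$$m\le130\ell+Ct^{-3}. \tag{B.1}$$
If $m\ge1/2$, this proves the claim once $t$ is a large constant. Assume $m<1/2$.

*The short rows.* Let $D^0$ be $D$ with the rows in $H$ set to zero, and define $x^0$ from $D^0$ in the same way. Then
$$\mathbb E\,1_Z|x^0|\le\ell+2m,\qquad \mathbb E(x^0)^4\le16\cdot65\,t^3.$$
Let $D'$ be the orthogonal projection of $D^0$ onto $\mathcal K^\perp$. The matrix $D'+(D-D^0)$ lies in the coset of $D$. Minimality therefore gives $\mathbb E_h\|d'_h\|\ge1-m\ge1/2$.

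The matrices $X(D')$ and $X(D^0)$ agree where $g-h\in Z$. Hence Lemma 4.3 gives $\mathbb E\,1_Z(x^0)^2\ge1/8$, and (A.1) gives $\ell+2m\ge ct^{-3/2}$. Together with (B.1),
$$261\ell\ge ct^{-3/2}-Ct^{-3}.$$
A sufficiently large absolute constant $t$ makes the right side positive. □

*Proof of Lemma 4.5.* Let $X=X(D)$ be tangent, where $D$ now has $n$ rows. For $j\notin\Gamma$ and $g\in\Gamma$, we have $P_{gj}=0$ and $X_{gj}=\langle u_g,d_j\rangle$. Lemma 4.1(ii) and (A.1) give $\sum_g|X_{gj}|\ge q\|d_j\|/9$. Combining this with Lemma 4.4,
$$\|X\|_{1,0}\ge cq\min_{K\in\mathcal K}\|D-K\|_{2,1}. \tag{B.2}$$

If $\|X\|_{1,0}=0$, then $D=\operatorname{diag}(a)U+U\Omega$. Since $U^\top D$ is skew, $\sum_ga_gu_gu_g^\top=0$. Invertibility of $G$ gives $a=0$ on $\Gamma$, and thus $X=0$.

The matrix $\operatorname{sgn}P$ commutes with $P$, since both are convolutions on $\Gamma$. Tangent vectors satisfy $X=PX(I-P)+(I-P)XP$. Hence $\langle\operatorname{sgn}P,X\rangle=0$.

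Put $W=MU-UY(b)$. By (4.1), $W$ is orthogonal to every $\operatorname{diag}(a)U$. Since $U^\top W$ is symmetric, it is also orthogonal to every $U\Omega$. Moreover, $\langle UY(b),D\rangle=0$ because $U^\top D$ is skew. Therefore, for every $K\in\mathcal K$,
$$\langle M,X\rangle=2\langle W,D-K\rangle\le2\max_j\|W_j\|\,\|D-K\|_{2,1}.$$
The lemma follows from (B.2) and (3.1). □

### B.4 Existence of Data-Independent Minimizers

*Proof of Theorem 3.1.* The projection $P^\varepsilon$ is sharp for $M$ exactly when $P$ is sharp for $M^\varepsilon=\operatorname{diag}(\varepsilon)M\operatorname{diag}(\varepsilon)$. We apply Lemma 4.5 to $M^\varepsilon$.

Define the linear maps $V_gb=Y(b)u_g$. By (4.1), $\|V_g\|_{\rm op}\le2\sqrt q$.

(a) We have $\|(M^\varepsilon U)_j\|\le1$. Also $|b_g|\le4q^{-3/2}(M1_\Gamma)_g+q^{-2}$, so $\|b\|_2\le5q^{-1/2}$. Thus $\|V_gb\|\le10$, and Lemma 4.5 applies.

(b), (c) In (b), put $\nu=1$. In (c), we may assume $k\mu<1$, since otherwise (b) applies, and we put $\nu=k\mu$. In both cases $e^{-\sqrt k}\le\nu\le1$. Writing $s_j=\sum_{g\in\Gamma}M_{jg}^2$, we have
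$$s_j\le\nu^2,\qquad\sum_js_j\le N,\qquad M_{gg}\le\nu/k.$$
By Markov's inequality, it suffices to show that both maxima in Lemma 4.5 have expectation $O(\nu q^{-1/2})$.

*The first maximum.* Write
$$\|(M^\varepsilon U)_j\|^2=4s_j/q+Q_j,\qquad Q_j=\sum_{g\ne h}M_{jg}M_{jh}P_{gh}\varepsilon_g\varepsilon_h.$$
Lemma 4.1(i) gives $\|Q_j\|_{L^2}\le6q^{-3/2}s_j$. Apply Lemma A.3(i) with exponent $r=\sqrt q$:
$$\mathbb E\max_j|Q_j|\le\Big(\sum_j(6s_j/q)^r\Big)^{1/r}\le\frac{6\nu^2}q\Big(\frac N{\nu^2}\Big)^{1/r}\le\frac{C\nu^2}q.$$
This gives the required bound.

*The second maximum.* Write $b=b^0+\operatorname{diag}(\varepsilon)E\varepsilon$, where $b^0_g=M_{gg}P_{gg}$ and $E$ is the off-diagonal part of $(M_{gh}P_{gh})_{g,h\in\Gamma}$. We have $\|b^0\|_2\le\nu/q$, so $\|V_gb^0\|\le2\nu q^{-1/2}$. Each row of $E$ has norm at most $4\nu q^{-3/2}$.

By translation invariance, the norm of the column $V_ge_h$ depends only on $g-h$. Apply Lemma 4.1(ii) to the rows of $Y(e_h)$, followed by Minkowski's inequality and (4.1):
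$$\sum_h\|V_ge_h\|^4=\sum_{g'}\|Y(e_0)u_{g'}\|^4\le\frac{65}N\|Y(e_0)\|_F^4\le65N.$$
Consequently, for every $v\in\mathbb R^\Gamma$,
$$\|V_g\operatorname{diag}(v)\|_F\le3\sqrt q\,\|v\|_4,\qquad\|V_g\operatorname{diag}(v)\|_{\rm op}\le2\sqrt q\,\|v\|_8. \tag{B.3}$$

We now decouple. For a uniformly random subset $I\subseteq\Gamma$, put $v_g=1_I(g)\sum_{h\notin I}E_{gh}\varepsilon_h$. Then
$$\operatorname{diag}(\varepsilon)E\varepsilon=4\,\mathbb E_I\operatorname{diag}(v)\varepsilon.$$
By convexity, it is enough to bound $\mathbb E\max_g\|V_g\operatorname{diag}(v)\varepsilon\|$ for each fixed $I$. The vector $v$ is supported on $I$ and is independent of the signs in $I$. Conditionally on $v$, Lemma A.3(ii), (B.3) and a union bound over $g$ bound this expectation by
$$3\sqrt q\,\|v\|_4+C\sqrt{q\log q}\,\|v\|_8.$$
Lemma A.3(i) gives $\mathbb E\|v\|_4\le C\nu q^{-1}$ and $\mathbb E\|v\|_8\le C\nu q^{-5/4}$. The total is $O(\nu q^{-1/2})$, as required. □

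### B.5 Optimality of the Thresholds

Call a loopless graph *full* if all its off-diagonal weights are positive. Every symmetric nonnegative matrix $M$ with zero diagonal and norm one is a limit of normalized full graphs. To see this, make its off-diagonal entries positive by a small perturbation, and rescale it to norm one. If $v$ is the Perron vector of the new matrix $M$, then $S=\operatorname{diag}(v)M\operatorname{diag}(v)$ has degrees $v_i^2$ and normalizes to $M$.

**Lemma B.2.** *Let $k\ge3$. If $P\in\mathcal P$ has more than $k^2$ nonzero rows, then the full graphs for which it is stationary form a set of Lebesgue measure zero.*

*Proof.* Consider the vectors $a$ supported on the nonzero rows with $\sum_ia_iu_iu_i^\top=0$. They form a space of dimension greater than $k^2-k(k+1)/2\ge k$. Each gives a tangent vector $X_{ij}=(a_i+a_j)P_{ij}$ with $\|X\|_{1,0}=0$.

Suppose all these $X$ were diagonal. Then $a$ would be determined by one value on each component of the graph of nonzero entries of $P$. There are at most $k$ components, a contradiction. So fix such an $X$ with a nonzero off-diagonal entry.

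Stationarity along $\pm X$ forces $\langle M,X\rangle=\lambda\langle\operatorname{sgn}P,X\rangle$. The left side is a real-analytic function of the positive weights, so it suffices to show that it is nonconstant. Suppose it equals $\gamma$ identically. Taking $M$ to be a single edge in the limit gives $2X_{ij}=\gamma$ for all $i\ne j$. Taking two disjoint edges gives $2\gamma=\gamma$. Thus $X$ is diagonal, a contradiction. □

*Proof of Theorem 3.2.* Suppose $P$ is stationary and has at most $k^2$ nonzero rows. Let $j$ be a zero row, and let $y$ lie in the range of $P$. The vector $X=e_jy^\top+ye_j^\top$ is tangent, is supported where $P$ vanishes, and has $\|X\|_1\le2k\|y\|$. Therefore
$$(My)_j\le\lambda k\|y\|. \tag{B.4}$$

(a) By Lemma B.2, $P$ has at most $k^2$ nonzero rows. Choose a unit vector $y$ in its range whose positive part satisfies $\|y_+\|^2\ge1/2$, and put $v=y_+/\|y_+\|$. The matrix $M=e_jv^\top+ve_j^\top$ is a limit of normalized full graphs, so (B.4) holds for it. Hence $1/\sqrt2\le\lambda k$.

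(b) Take a uniformly random maximum matching on the $n$ vertices, with adjacency matrix $M_0$. Add independent uniform weights from $(0,t)$ to all pairs. For small enough $t$, the normalized matrix always satisfies
$$\|M-M_0\|_{\rm op}<k^{-1/2}-\lambda k.$$

Fix $P$. If it has more than $k^2$ nonzero rows, it is stationary with probability zero. Otherwise some $i$ has $P_{ii}\ge1/k$. With probability at least $1-k^2/n$, the vertex $i$ is matched to a zero row $j$. On that event, $y=Pe_i$ satisfies
$$(My)_j\ge\|y\|^2-\|M-M_0\|_{\rm op}\|y\|>\lambda k\|y\|,$$
which violates (B.4).

Every fixed $P$ is thus stationary with probability at most $k^2/n$. Averaging over the given distribution and applying Fubini's theorem yields the required graph. □

### B.6 Height of Local Minima

*Proof of Theorem 3.3.* Write the local minimizer as $Q=UU^\top$. Let $\mathcal A=\{a\in\mathbb R^n:\sum_ia_iu_iu_i^\top=0\}$. For $a\in\mathcal A$ and small $|t|$, the matrix with entries $\sqrt{(1+ta_i)(1+ta_j)}\,Q_{ij}$ belongs to $\mathcal P$. The objective is smooth along this curve, and its second derivative at zero is nonnegative. This gives
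$$\sum_{i,j}(a_i-a_j)^2\big(\lambda|Q_{ij}|-M_{ij}Q_{ij}\big)\le0.$$

Let $\Pi$ project onto $\mathcal A^\perp$, so that $\operatorname{rank}\Pi\le k^2$. Put $\vartheta_{ij}=\|(I-\Pi)(e_i-e_j)\|^2\le2$. Summing over an orthonormal basis of $\mathcal A$,
$$\lambda\sum_{i,j}\vartheta_{ij}|Q_{ij}|\le2\sum_{i,j}M_{ij}\|u_i\|\|u_j\|\le2k.$$

The set $H=\{j:\Pi_{jj}>1/5\}$ has at most $5k^2$ elements. For $j\notin H$ and $i\ne j$, we have $\Pi_{ij}^2\le\Pi_{jj}(1-\Pi_{jj})\le4/25$. Hence
$$\sqrt{\vartheta_{ij}}\ge1-\Pi_{jj}-|\Pi_{ij}|\ge2/5.$$
The off-diagonal entries outside $H\times H$ thus contribute at most $25k/2$ to $\lambda\|Q\|_1$. The diagonal contributes $\lambda k$. The block $H\times H$ contributes at most $\lambda|H|\|Q\|_F\le5\lambda k^{5/2}$. Finally, $\langle I-M,Q\rangle\le2k$. Adding these bounds proves the theorem. □

*Proof of Corollary 3.1.* By the connectivity in Lemma 4.1(iii), $P^\varepsilon$ is uniformly distributed over $2^{N-1}$ distinct projections. Theorem 3.1(b) with $\delta=1/2$ shows that at least half are sharp. Since $I-M\succeq0$, each has value at least $\lambda k^{5/2}/64$. Theorem 3.3 gives the matching upper bound. A coordinate projection has value at most $(1+\lambda)k$. □

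### B.7 The Ideal Case and ManPL

*Proof of Proposition 3.1.* Let $s=n/k\ge q$. Place the $q$ lines $\{g:g_1+g_2=a\}$ of $\Gamma$ in $q$ different cliques. No $z\in T$ has $z_1=z_2$, because $x^2\pm x+\kappa$ has nonsquare discriminant. Each $\chi_z$ with $z\in T$ therefore sums to zero on each line, and $P_*P=0$.

We have $M=(sP_*-I)/(s-1)$, so $M$ commutes with $P$. Thus $\langle M,X\rangle=0$ for every tangent $X$. The proof of Lemma 4.5 now gives $F_M'(P;X)=\lambda\|X\|_{1,0}>0$ for $X\ne0$.

For any $Q\in\mathcal P$, we have $\|Q\|_1\ge s\langle P_*,Q\rangle$. Hence
$$F_M(Q)\ge\frac s{s-1}\big(k-\langle P_*,Q\rangle\big)+\lambda s\langle P_*,Q\rangle.$$
If $\lambda s<1$, the right side is minimized only at $Q=P_*$, where equality holds. □

*Proof of Proposition 5.1.* This is the standard capture argument for descent methods. By (3.2), choose $r>0$ such that $F_M(Q)>F_M(P)$ whenever $0<\|Q-P\|_F\le r$.

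The ManPL direction is the unique minimizer of a strongly convex problem whose data depend continuously on $U$. It is therefore continuous in $U$, and it vanishes on the compact set $\{U:UU^\top=P\}$. The line search uses steps of size at most one. So there is $r'\in(0,r)$ such that one iteration from distance less than $r'$ ends within distance $r$ of $P$.

Let $f_0>F_M(P)$ be the minimum of $F_M$ on $\{Q\in\mathcal P:r'\le\|Q-P\|_F\le r\}$. Since ManPL never increases the objective, the open set
$$\{U:\ \|UU^\top-P\|_F<r',\ F_M(UU^\top)<f_0\}$$
is invariant. The objective is at least $F_M(P)$ throughout this set. □

## References

[CC19] J. Cahill and P. G. Casazza. "Optimal Parseval frames: Total coherence and total volume". arXiv:1910.01733 (2019).

[Joh48] F. John. "Extremum problems with inequalities as subsidiary conditions". In: *Studies and Essays Presented to R. Courant*. Interscience, 1948, pp. 187–204.

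[LLY24] Z. Lai, L.-H. Lim, and K. Ye. "Grassmannian optimization is NP-hard". arXiv:2406.19377 (2024).

[LN97] R. Lidl and H. Niederreiter. *Finite Fields*. 2nd ed. Cambridge University Press, 1997.

[Lu+18] C. Lu, J. Feng, Z. Lin, and S. Yan. "Nonconvex sparse spectral clustering by alternating direction method of multipliers and its convergence analysis". In: *AAAI*. 2018.

[LW54] S. Lang and A. Weil. "Number of points of varieties in finite fields". In: *American Journal of Mathematics* 76 (1954), pp. 819–827.

[LYL16] C. Lu, S. Yan, and Z. Lin. "Convex sparse spectral clustering: Single-view to multi-view". In: *IEEE Transactions on Image Processing* 25.6 (2016), pp. 2833–2843.

[MPL19] "Manifold Proximal Linear Methods for Sparse Spectral Clustering with Application to Single-Cell Data Analysis". Manuscript, June 11, 2019.

[NJW02] A. Y. Ng, M. I. Jordan, and Y. Weiss. "On spectral clustering: Analysis and an algorithm". In: *Advances in Neural Information Processing Systems*. 2002, pp. 849–856.

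[ODo14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[PZ18] S. Park and H. Zhao. "Spectral clustering based on learning similarity matrix". In: *Bioinformatics* 34.12 (2018), pp. 2069–2076.

[Rud60] W. Rudin. "Trigonometric series with gaps". In: *Journal of Mathematics and Mechanics* 9 (1960), pp. 203–227.

[Ruz90] I. Z. Ruzsa. "A just basis". In: *Monatshefte für Mathematik* 109 (1990), pp. 145–151.

[RV13] M. Rudelson and R. Vershynin. "Hanson–Wright inequality and sub-gaussian concentration". In: *Electronic Communications in Probability* 18.82 (2013).

[Tao15] T. Tao. "Expanding polynomials over finite fields of large characteristic, and a regularity lemma for definable sets". In: *Contributions to Discrete Mathematics* 10.1 (2015), pp. 22–98.

[Wan+20] Z. Wang, B. Liu, S. Chen, S. Ma, L. Xue, and H. Zhao. "A manifold proximal linear method for sparse spectral clustering with application to single-cell RNA sequencing data analysis". arXiv:2007.09524 (2020).

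[Yao77] A. C.-C. Yao. "Probabilistic computations: Toward a unified measure of complexity". In: *FOCS*. 1977, pp. 222–227.

[Zha25] R. Y. Zhang. "Nonnegative low-rank matrix recovery can have spurious local minima". arXiv:2505.03717 (2025).
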